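\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,xspace}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\FGWNBA}{\textrm{WNBA}\ensuremath{_{\mathsf{FG}}}\xspace}
\newcommand{\Aut}[1]{\mathcal{#1}}
\newcommand{\BigO}[1]{\mathcal{O}(#1)}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\WF}[1]{\mathit{WF}_\Sigma^{#1}}
\newcommand{\measure}[1]{\|#1\|}
\newcommand{\vis}[1]{{#1}{\downarrow}}

\begin{document}

\title{Capturing Neural Networks using a Single Carry Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
S\"alzer, Alsmann, Bruse and Lange showed that the input-output relation of a
ReLU network over the reals is recognised by an eventually-always weak B\"uchi
automaton of exponential size. We give a short, self-contained proof of their
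theorem. The automaton is defined by three transition rules, and a single
identity shows that it is sound and complete. No closure properties of automata
are used, and no automata for individual arithmetical operations are built.

\keywords{neural networks \and weak B\"uchi automata \and linear arithmetic}
\end{abstract}

\section{Introduction}

Many questions about a deep neural network (DNN), such as whether it can produce
an unsafe output, concern infinitely many real inputs at once. They become
easier to handle when the graph of the network's function is given by a finite
object with good algorithmic properties. S\"alzer et al.\ \cite{SABL} showed that
automata on infinite words can play this role. For every ReLU network $N$, the
binary encodings of the pairs $(x,N(x))$ are exactly the words accepted by some
weak B\"uchi automaton of a restricted kind with $2^{\BigO{\measure{N}}}$ states.
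Several verification and interpretation problems then reduce to emptiness tests.

Their proof follows the structure of the network. It builds automata for
equality, addition, ReLU, constants and multiplication by constants. These are
combined into nodes, layers and networks by intersection, product, projection
and composition.

We prove the same theorem by writing down the final automaton directly. It
guesses the sign and the binary digits of each node's value before activation,
and it keeps one integer, the \emph{carry}, for each equation that defines the
network. Three observations keep the proof short. First, once signs are fixed,
the equations are linear in the absolute values. A string of binary digits never
denotes a negative number, so the guessed signs need no separate test. Second,
the equations hold iff the carries stay bounded. This criterion is indifferent
to which encoding of a number is used. Third, internal values that are too large
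for the given word are accommodated by the choice of the initial carry.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:translation} contains the
entire proof. Sect.~\ref{sec:use} applies the construction to other activation
functions and to output reachability, and Sect.~\ref{sec:outlook} concludes.
App.~\ref{sec:proofs} proves some side remarks on which the theorem does not
depend.

\paragraph*{Related work.}
The theorem and its setting are those of \cite[Thm.~1]{SABL}. Bollig's lecture
notes \cite[Ch.~3]{Bollig} reach B\"uchi automata for ReLU networks by way of
linear real arithmetic.

The carry recurrence that we use, ``double, then add the contribution of the
next digits'', is classical, as is the fact that large carries can be discarded.
Boigelot, Rassart and Wolper \cite{BRW} use it for linear constraints over the
reals. See \cite{WB} and \cite[Sect.~3.2]{Klaedtke} for the integers, and Frougny
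\cite{Frougny} for the same idea in numeration systems. The general procedure
built on it \cite[Sect.~4]{BJW} also applies to DNN. It takes automata for
equations and inequalities over two's complement encodings, forms Boolean
combinations, projects, and then restores the encodings lost in the projection.
Our proof keeps only the recurrence for equations, and proves what it needs
about it.

Guessing which nodes are active is the usual way of placing reachability in NP
\cite{Katz,SL}; there, the guess is checked by linear inequalities. Describing a
piecewise linear function by equations that become linear for fixed signs is
also the idea of the abs-normal form \cite{GBRS}. The automaton closest to ours
is that of Alsmann, Lange and S\"alzer \cite[Lemma~11]{ALS}, whose states also
hold an activation pattern and carries. It is designed for fixed-point
arithmetic. It reads finite words from the least significant bit and checks the
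pattern at the end, which is not possible for exact reals. Our contribution is
the arrangement of these known ideas in which sign tests, closure constructions
and the repair of encodings all become unnecessary.

\section{Preliminaries}
\label{sec:prelim}

We let $\Nats=\{0,1,\ldots\}$, take logarithms to base $2$, identify the signs
$+,-$ with $1,-1$, and write $\odot$ for the componentwise product of vectors.

\subsubsection*{Neural networks.}
Let $\relu(x)=\max(0,x)$. A \emph{node} $v$ with rational \emph{weights} $c_i$
and rational \emph{bias} $b$ computes $\relu(b+\sum_i c_ix_i)$. The argument of
$\relu$ is its \emph{pre-activation}. A \emph{layer} is a tuple of nodes applied
to the same arguments, and a \emph{DNN} is a composition
$N\colon\Reals^m\to\Reals^n$ of layers. As in the construction of \cite{SABL},
all nodes use $\relu$; other activations are treated in Sect.~\ref{sec:use}.

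A fraction $p/q$ in lowest terms with $q\ge1$ has size
$\measure{p/q}=1+\log\max(|p|,1)+\log q$. Hence
\begin{equation}
\label{eq:size}
  q\cdot(1+|p/q|) \;=\; q+|p| \;\le\; 2^{\measure{p/q}}\ .
\end{equation}
The sizes $\measure{v}$ and $\measure{N}$ are the sums of the sizes of all
weights and biases in $v$, resp.\ $N$.\footnote{The measure $\log|p|+\log q$ of
\cite{SABL} is declared there to be approximate. It is undefined at $0$ and
vanishes at $\pm1$, and elsewhere it agrees with ours up to a factor of $2$.
App.~\ref{sec:proofs} shows that $\pm1$ must have positive size for the theorem
to be true, and that the theorem also holds if $0$ is given size $0$.}

\subsubsection*{Weak B\"uchi automata.}
A nondeterministic B\"uchi automaton $\Aut{A}$ has finitely many states, one of
them initial and some accepting, and transitions labelled by letters. It accepts
an infinite word if some run on it visits accepting states infinitely often.
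We write $R(\Aut{A})$ for the set of accepted words and call the number of states
the \emph{size} of $\Aut{A}$. The automaton is \emph{eventually-always weak}, or
a \FGWNBA, if no transition leads from an accepting to a non-accepting state.

\subsubsection*{Encodings of real vectors.}
Let $\Sigma=\{+,-,.\,,0,1\}$. A letter of $\Sigma^k$ has $k$ \emph{tracks}, and
$\bullet$ denotes the letter with a dot on each of them. The set $\WF{k}$ of
\emph{well-formed} words consists of all
\[
  w \;=\; a_0\,a_1\cdots a_\ell\,\bullet\,a_{\ell+1}\,a_{\ell+2}\cdots
\]
with $\ell\ge0$, a \emph{sign letter} $a_0\in\{+,-\}^k$ and \emph{digit letters}
$a_1,a_2,\ldots\in\{0,1\}^k$. Such a word encodes the vector
\[
  \dec(w) \;=\; a_0\odot\sum_{t\ge1}2^{\ell-t}a_t \;\in\;\Reals^k\ .
\]
Leading zeros, both signs for $0$, and tracks ending in $1^\omega$ are all
permitted.

\section{Translating DNN into Carry Automata}
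\label{sec:translation}

We regard a DNN as a system of equations. A \emph{ReLU system} in the real
variables $z_1,\ldots,z_K$ has the form
\[
  \sum_{j=1}^K\big(\alpha_{ij}\,z_j+\beta_{ij}\,\relu(z_j)\big)\;=\;g_i
  \qquad(i=1,\ldots,h)
\]
with integers $\alpha_{ij},\beta_{ij},g_i$. The \emph{height} of its $i$-th
equation is $M_i=|g_i|+\sum_j(|\alpha_{ij}|+|\beta_{ij}|)$. The automaton will
read the first $k$ variables and guess the others. We write $\vis{z}$ for the
first $k$ components of a vector $z$.

\begin{lemma}
\label{lem:carry}
Let $S$ be a ReLU system as above and $1\le k\le K$. There is a \FGWNBA of size
$1+2^{K+1}\prod_{i=1}^h(2M_i+1)$ that accepts exactly those $w\in\WF{k}$ for
which $S$ has a solution $z\in\Reals^K$ with $\vis{z}=\dec(w)$.
\end{lemma}

\begin{proof}
For $s\in\{+,-\}^K$ let $C_s$ be the integer matrix whose entry $(i,j)$ is
$\alpha_{ij}+\beta_{ij}$ if $s_j=+$, and $-\alpha_{ij}$ otherwise. For $x\ge0$ we
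have $\relu(x)=x$ and $\relu(-x)=0$. Hence, for all $u\in\Reals_{\ge0}^K$,
\begin{equation}
\label{eq:linear}
  s\odot u \text{ solves } S \quad\text{iff}\quad C_su=g\ .
\end{equation}

\emph{The automaton.}
Let $B=\{e\in\Ints^h\mid |e_i|\le M_i\text{ for all }i\}$. The states are an
initial state $q_0$ and all $(s,e,f)\in\{+,-\}^K\times B\times\{0,1\}$. Those
with $f=1$ are accepting. The transitions are the following, whenever both ends
are states.
\begin{align*}
  q_0 &\xrightarrow{\ \vis{s}\ } (s,\ C_sd,\ 0)
      &&\text{for } s\in\{+,-\}^K,\ d\in\Nats^K \text{ with } \vis{d}=0,\\
  (s,e,f) &\xrightarrow{\ \vis{d}\ } (s,\ 2e+C_sd,\ f)
      &&\text{for } d\in\{0,1\}^K,\\
  (s,e,0) &\xrightarrow{\ \ \bullet\ \ } (s,\ e-g,\ 1).
\end{align*}
This is a \FGWNBA of the stated size, and it accepts only well-formed words.

\emph{Its runs.}
Fix $w=a_0a_1\cdots a_\ell\bullet a_{\ell+1}\cdots\in\WF{k}$. A \emph{guess}
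consists of the choices made by the rules along $w$: a vector $s\in\{+,-\}^K$
with $\vis{s}=a_0$, a vector $d_0\in\Nats^K$ with $\vis{d_0}=0$, and vectors
$d_t\in\{0,1\}^K$ with $\vis{d_t}=a_t$ for $t\ge1$. Applying the rules with these
choices, without regard to $B$, yields a sequence of vectors $e\in\Ints^h$, the
\emph{carries} of the guess. So $w$ is accepted iff some guess has all its
carries in $B$.

The \emph{value} of a guess is $s\odot u$, where $u=\sum_{t\ge0}2^{\ell-t}d_t$.
The values of guesses are exactly the $z\in\Reals^K$ with $\vis{z}=\dec(w)$.
Indeed, the first $k$ components of a value are $\dec(w)$ by definition. For
$j>k$, any real $z_j$ is obtained by putting its sign into $s$, the integer part
of $2^{-\ell}|z_j|$ into $d_0$, and the binary digits of the fractional part into
$d_1,d_2,\ldots$ In view of \eqref{eq:linear}, it remains to show that all
carries of a guess lie in $B$ iff $C_su=g$.

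\emph{The identity.}
Consider a non-empty prefix of $w$ that contains $t$ digit letters and
$f\in\{0,1\}$ letters $\bullet$. Since $\bullet$ is read when $t=\ell$, induction
on the prefix shows that the carry after it is
\[
  e\;=\;C_s\sum_{\tau=0}^{t}2^{t-\tau}d_\tau\;-\;f\,2^{t-\ell}g\ .
\]
The sum equals $2^{t-\ell}u-\rho$, where
$\rho=\sum_{\tau>t}2^{t-\tau}d_\tau\in[0,1]^K$. Therefore
\begin{equation}
\label{eq:key}
  e\;=\;2^{t-\ell}\,(C_su-g)\;+\;\big[(1-f)\,2^{t-\ell}g-C_s\rho\big]\ .
\end{equation}
We have $0\le(1-f)2^{t-\ell}\le1$, because $f=0$ implies $t\le\ell$. So the
$i$-th component of the square bracket has absolute value at most
$|g_i|+\sum_j|(C_s)_{ij}|\le M_i$. If $C_su=g$, then \eqref{eq:key} puts every
carry in $B$. If $C_su\ne g$, then \eqref{eq:key} shows that the carries are
unbounded as $t\to\infty$, so they leave $B$. \qed
\end{proof}

The theorem follows by writing down the equations of the network.

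\begin{theorem}[S\"alzer et al.\ \cite{SABL}]
\label{thm:dnn}
For every DNN $N\colon\Reals^m\to\Reals^n$ there is a \FGWNBA $\Aut{A}_N$ of size
$2^{\BigO{\measure{N}}}$ with
\[
  R(\Aut{A}_N)=\{w\in\WF{m+n}\mid
     \dec(w)=(x,N(x))\text{ for some }x\in\Reals^m\}\ .
\]
\end{theorem}

\begin{proof}
Let $N$ have $r$ nodes. Take variables $x_1,\ldots,x_m,y_1,\ldots,y_n$, followed
by one variable $z_v$ per node $v$. For each node $v$, with bias $b$ and weights
$c_i$, take the equation
\begin{equation}
\label{eq:node}
  z_v-\sum_i c_i\,\xi_i\;=\;b\ .
\end{equation}
Here $\xi_i$ is $x_i$ if $v$ lies in the first layer, and otherwise it is
$\relu(z_{v'})$ for the $i$-th node $v'$ of the preceding layer. If $v$ is the
$j$-th node of the last layer, also take the equation $y_j-\relu(z_v)=0$, which
has height $2$. Layer by layer, the equations \eqref{eq:node} say precisely that
each $z_v$ is the pre-activation of $v$ on input $x$. So $(x,y)$ extends to a
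solution iff $y=N(x)$.

Multiply \eqref{eq:node} by the product $D$ of the denominators of $b$ and the
$c_i$. The result has integer coefficients, and by \eqref{eq:size} its height is
\begin{equation}
\label{eq:height}
  M_v\;=\;D\Big(1+|b|+\sum_i|c_i|\Big)\;\le\;D\,(1+|b|)\prod_i(1+|c_i|)
     \;\le\;2^{\measure{v}}\ .
\end{equation}
Lemma~\ref{lem:carry} with $k=m+n$ now gives the required automaton. Its size is
\[
  1+2^{m+n+r+1}\cdot5^n\cdot\prod_v(2M_v+1)
  \;\le\;1+2^{m+1}\cdot10^n\cdot6^r\cdot2^{\measure{N}}\ ,
\]
which is $2^{\BigO{\measure{N}}}$ because $m,n,r\le\measure{N}$. \qed
\end{proof}

The following example shows why the first rule guesses the vector $d_0$.

\begin{example}
For $N(x)=\relu(x-3)$ the equations are $z-x=-3$ and $y-\relu(z)=0$. The word
$[+,+]\,[0,0]\bullet[0,0]^\omega$ encodes $(0,N(0))$, but its single integer
position cannot hold $z=-3$. It is accepted with $s=(+,+,-)$, $d_0=d_1=(0,0,1)$
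and $d_t=0$ for $t\ge2$. The carries are $(-1,0)$, $(-3,0)$, and then $(0,0)$
forever.
\end{example}

Merely erasing auxiliary tracks loses such words. This affects
\cite[Lemma~6]{SABL} as written, where the bias occupies an auxiliary track, and
the usual remedy is a further construction after the projection
\cite[Sect.~4]{BJW}. Here $d_0$ takes care of it. Although $d_0$ ranges over an
infinite set, the translation is effective; see App.~\ref{sec:proofs}.

\begin{proposition}
\label{prop:effective}
Given $N$, two states and a letter, one can decide in polynomial time whether
they form a transition of $\Aut{A}_N$. In particular, $\Aut{A}_N$ can be computed
in time $2^{\BigO{\measure{N}}}$.
\end{proposition}

\section{Use Cases: Adding Equations}
\label{sec:use}

Lemma~\ref{lem:carry} applies to any ReLU system, so the translation can be
extended by adding equations. We give two instances.

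\subsubsection*{Other activation functions.}
For a node without activation, write $z_v$ in place of $\relu(z_v)$. More
generally, a continuous activation with finitely many rational linear pieces can
be written as $\lambda+\lambda'z+\sum_j\mu_j\,\relu(z-\theta_j)$, where the
$\theta_j$ are its breakpoints and the $\mu_j$ its changes of slope. For a node
$v$ with this activation, add variables $z_{v,j}$ and $o_v$ with the equations
\[
  z_{v,j}-z_v=-\theta_j\ ,\qquad
  o_v-\lambda'z_v-\sum_j\mu_j\,\relu(z_{v,j})=\lambda\ ,
\]
and use $o_v$ in place of $\relu(z_v)$. These equations have the shape of
\eqref{eq:node}, so their heights are bounded as in \eqref{eq:height}. Hence
Thm.~\ref{thm:dnn} holds for such networks when $\measure{v}$ includes the sizes
of $\lambda,\lambda'$ and all $\mu_j,\theta_j$.

\subsubsection*{Output reachability.}
Let $P$ be a finite set of inequalities $\sum_ic_i\xi_i\le b$ with rational
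coefficients, where the $\xi_i$ are input or output variables of $N$. Let
$\measure{P}$ be the total size of all $c_i$ and $b$. We recover the reduction to
emptiness from \cite[Thm.~3]{SABL}.

\begin{corollary}
There is a \FGWNBA of size $2^{\BigO{\measure{N}+\measure{P}}}$ that accepts some
word iff some pair $(x,N(x))$ satisfies $P$.
\end{corollary}

\begin{proof}
For each inequality, extend the system of $N$ by a fresh variable $z$ and the
equations $z-\sum_ic_i\xi_i=-b$ and $\relu(z)=0$. These can be solved for $z$ iff
the inequality holds. Clear denominators, bound the heights as in
\eqref{eq:height}, and apply Lemma~\ref{lem:carry}. \qed
\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

We derived the translation of DNN into \FGWNBA from two facts: the equations of
a network are linear once signs are fixed \eqref{eq:linear}, and any error in a
linear equation is doubled by every further digit \eqref{eq:key}.

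The proof also shows where the states come from. There is one carry per node and
output, and a weight contributes only to the range of one carry. Suppose that
each of the $r$ nodes has at most $\nu\ge1$ arguments, and that all parameters
are integers of absolute value at most $W\ge1$. Then $M_v\le1+(\nu+1)W$, so
$\Aut{A}_N$ has $2^{\BigO{m+r\log(\nu W+1)}}$ states. For wide, dense networks
this exponent is much smaller than $\measure{N}$, which is at least the number
of weights.

The automaton is still exponentially large, and we make no claim about its
practical use. By Prop.~\ref{prop:effective} it can be explored without being
built first. It would be interesting to know how many of its states lie on
accepting runs for trained networks.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsubsection*{Proposition~\ref{prop:effective}.}
Only the existence of the vector $d$ in the first two rules needs attention. In
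both cases the given states and letter determine $s$, $\vis{d}$ and $C_sd$. Order
the nodes layer by layer. The rows of $C_s$ for the equations \eqref{eq:node} and
its columns for the variables $z_v$ then form a triangular matrix with non-zero
diagonal. So there is at most one rational candidate for $d$, and solving a
linear system finds it in polynomial time. It remains to test whether its entries
lie in $\Nats$, resp.\ $\{0,1\}$. The second claim follows because there are
$2^{\BigO{\measure{N}}}$ states and $5^{m+n}$ letters. \qed

\subsubsection*{The sizes of $\pm1$ and $0$.}
A chain of $j$ nodes $\relu(x+1)$ maps $0$ to $j$. If $1$ had size $0$, these
chains would be infinitely many networks of size $0$ with different graphs. But
automata of bounded size over $\Sigma^2$ recognise only finitely many languages.
So no measure that vanishes at $\pm1$ can be used in Thm.~\ref{thm:dnn}.

In contrast, the theorem remains true with $\measure{0}=0$. Inequality
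\eqref{eq:size} still holds, so only the bounds $m,n,r\le\measure{N}$ need
attention. Omit from the system every node whose parameters are all zero, writing
$0$ for its value. Omit the outputs of such nodes together with their equations,
and omit every input that has only zero weights. If no output remains, then $N$
is constantly $0$ and three states suffice. Otherwise at most $\measure{N}$
inputs, outputs and nodes remain, respectively, and the count in the proof of
Thm.~\ref{thm:dnn} applies. The omitted tracks are put back into the transition
labels without adding states. An input track may carry any sign and any digits,
and an output track any sign and only the digit $0$. \qed

\end{document}
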